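# Flat Directions Are Free in Data-Driven Newsvendor Problems: A Sharp Smoothness Threshold in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample Average Approximation (SAA) has logarithmic regret when the expected cost is strongly convex near its optimum. When the gradient grows only like the $(\zeta+1)$-th power of the distance to the optimum, its regret is of order $T^{\zeta/(2\zeta+2)}$. Both rates are minimax optimal, which suggests that flat optima are intrinsically expensive to learn.

We show that smoothness overturns this conclusion. In every dimension, one policy has regret $(\frac12\operatorname{tr}(H^\dagger\Sigma)+o(1))\ln T$ on every instance that satisfies the growth condition and has an expected cost of class $\mathcal C^{\zeta+2}$. Here $H^\dagger$ is the pseudo-inverse of the Hessian at the optimum and $\Sigma$ is the gradient covariance. Flat directions contribute nothing to this constant, and the regret is bounded when $H=0$. The guarantee is uniform over natural nonparametric classes on which SAA has polynomial regret. Two lower bounds mark the limits of the improvement. Under marginally less smoothness, every policy suffers the polynomial rate on some fixed newsvendor instance at all large horizons. Moreover, the improvement forces a factor $(\ln T)^{(\zeta+2)/(2\zeta+2)}$ in the worst case, and our policy loses exactly this factor.

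## 1. Introduction

A newsvendor commits to a stock level before demand is known and then pays for any surplus or shortage. When the demand distribution must be learned from data, the standard rule is SAA, which minimizes the average cost over past observations. The rule applies equally to several products and to general convex costs.

Lyu, Yuan, Zhou and Zhou (2024), hereafter LYZZ, explain the regret of SAA through the shape of the expected cost $C$ near its minimizer $x^*$. Working in one dimension, they prove that local $\alpha$-strong convexity gives a long-run regret of order $\alpha^{-1}\ln T$, and that this order is minimax optimal. They also formulate the weaker condition $\|\nabla C(x)\|\ge(\alpha\|x-x^*\|)^{\zeta+1}$. For $\zeta>0$, their per-period bound under this condition sums to order $\alpha^{-1}T^\gamma$, where

$$\gamma=\frac{\zeta}{2\zeta+2}.$$

This agrees with the lower bound of Chen and Ma (2024). In these results, less curvature always means more regret.

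An appendix of LYZZ points in another direction. It obtains bounded regret for uniform demand by reading the optimal order from the endpoints of the support. We ask whether the flatness of an optimum can serve as a similar landmark, without a parametric model. The answer depends on the smoothness of $C$, and we locate the threshold.

### 1.1 Our Contributions

**Summary of main contributions.** We construct a policy, called FM for *flattest minimum*, and prove lower bounds that limit any further improvement.

*Table 1. Cumulative regret for $\zeta>0$.*

| Source | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Chen and Ma; LYZZ | Growth condition, worst case, $d=1$ | $T^\gamma$ | $T^\gamma$ (SAA) |
| Theorem 1, Proposition 1 | Growth and $C\in\mathcal C^{\zeta+2}$, any $d$ | Polynomial for SAA if $H$ is singular and $\Sigma\succ0$ | $(\frac12\operatorname{tr}(H^\dagger\Sigma)+o(1))\ln T$ (FM) |
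| Theorem 2 | Growth and $C$ only Hölder of order $\zeta+2$ | $\alpha^{-1}T^\gamma$ on one fixed instance | $\alpha^{-1}T^\gamma$ (SAA, known) |
| Theorems 3 and 4 | Worst case of policies that improve the exponent on smooth instances | $T^\gamma(\ln T)^{1-\gamma}$ for even $\zeta$ | $T^\gamma(\ln T)^{1-\gamma}$ (FM) |

**Contribution I: logarithmic regret without strong convexity.** FM is not told the flat directions, their orders of flatness, or the parameters of the growth condition. Its guarantee is uniform over the classes of Definition 2, so SAA misses the minimax rate on those classes by a polynomial factor.

**Contribution II: a volume comparison technique.** We show that a smooth convex function of finite order is, up to a constant, at least as flat at its minimizer as at nearby points. It becomes measurably less flat after a move in a degenerate direction. Flatness is unaffected by the linear sampling error that misleads SAA.

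**Contribution III: hard instances.** We show that the smoothness requirement is sharp. For example, let $\zeta=2$ and $d=1$. A continuous fourth derivative of $C$ gives regret $O(\ln T)$, whereas a bounded fourth derivative can force $\Omega(T^{1/3})$.

### 1.2 Related Works

**SAA for the newsvendor.** The closest works are LYZZ and Chen and Ma (2024), which build on Levi et al. (2007) and Lin et al. (2022). Their lower bounds are minimax statements, and the hard distributions of Chen and Ma change with the sample size. Slow convergence of sample quantiles at a zero of the density is classical; see Knight (1998). Jiang and Pananjady (2026) and Yang and Yuan (2026) study other settings in which SAA falls short of local minimax benchmarks.

**Superefficiency.** Beating a minimax rate at particular instances goes back to Hodges' estimator; Brown, Low and Zhao (1997) treat nonparametric models. Zhu et al. (2016) identify the flatness of a one-dimensional convex function with its local minimax complexity, and show that beating this benchmark is costly nearby. Our Theorem 4 is a cumulative-regret version of that argument, which originates with Brown and Low (1996). What is new here is a policy that improves on all smooth degenerate instances at once, in any dimension, at the smallest possible price. Lower bounds for a fixed distribution follow the tradition of Antos and Lugosi (1998).

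**Flat minima and convex geometry.** Preferring minima with a large volume of near-optimal points was proposed by Hochreiter and Schmidhuber (1997). Schliserman et al. (2025) show that flat empirical minima can overfit when the dimension grows with the sample size; our dimension is fixed. Areces et al. (2026) use random linear tilts to find stationary points, whereas we optimize the tilt. The weighted normal form behind Lemmas 1 and 2 is due to Schulz (1991), and we prove the finite-smoothness version that we need. Multiplicative concentration of Bregman divergences was used to analyze SAA by Carmon, Livni and Yehudayoff (2023).

### 1.3 Organization

Section 2 defines the problem and the policy. Section 3 proves the upper bound, and Section 4 shows that its smoothness requirement is sharp. Section 5 determines the worst-case price, and Section 6 concludes. The E-Companion contains the remaining proofs.

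## 2. Problem Formulations

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let the cost $c(\cdot,D)$ be convex and Lipschitz on $\mathcal X$. By rescaling, we take both the diameter and the Lipschitz constant to be at most $1$. The expected cost $C(x)=\mathbb E\,c(x,D)$ has an interior minimizer $x^*$, at which it is differentiable. Individual costs may have kinks.

Write $\Delta=C-C(x^*)$. In period $t$, a possibly randomized policy $\pi$ sees i.i.d. samples $D_1,\dots,D_t$ and chooses $x_t$. Its regret is

$$\mathcal R^\pi(T)=\sum_{t=1}^T\mathbb E\,\Delta(x_t).$$

SAA minimizes $\hat C_t=\frac1t\sum_{i\le t}c(\cdot,D_i)$.

Let $g(D)$ be a measurable subgradient of $c(\cdot,D)$ at $x^*$, so that $\|g\|\le1$ and $\mathbb Eg=0$. Put $\Sigma=\mathbb E[gg^\top]$ and, when it exists, $H=\nabla^2C(x^*)$. We write $\mathcal N(x,\beta)$ for a closed ball and $|S|$ for the volume of $S$.

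### 2.1 Growth and Smoothness Conditions

**Definition 1 (Local gradient growth; LYZZ).** An instance belongs to $\mathcal G(\alpha,\beta,\zeta)$ if $\mathcal N(x^*,\beta)\subset\mathcal X$ and, on this ball, $C$ is differentiable with $\|\nabla C(x)\|\ge(\alpha\|x-x^*\|)^{\zeta+1}$.

**Definition 2 (Smooth class).** Let $m=(m_1\le\dots\le m_d)$ consist of positive even integers. Put $k=m_d$ and $\varrho(x)=\sum_i x_i^{m_i}$. Let $A\ge2$, and let $\omega$ be nondecreasing with $\omega(0+)=0$. An instance belongs to $\mathcal S(m,A,\omega)$ if $\mathcal N(x^*,1/A)\subset\mathcal X$ and the following hold on this ball.

1. $C$ is $k$ times continuously differentiable, $\|\nabla^jC(x^*)\|\le A$ for $1\le j\le k$, and $\|\nabla^kC(x)-\nabla^kC(x^*)\|\le\omega(\|x-x^*\|)$.
2. In some orthonormal coordinates centered at $x^*$, we have $\varrho/A\le\Delta\le A\varrho$.

The center and the coordinates may vary within the class.

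For real $p\ge2$ and $q=\lfloor p\rfloor$, we write $C\in\mathcal C^p$ if $C$ is $q$ times continuously differentiable near $x^*$ and

$$\nabla^qC(x)-\nabla^qC(x^*)=o(\|x-x^*\|^{p-q}).$$

For integer $p$, this is the usual notion.

**Lemma 1.**

(a) On $\mathcal G(\alpha,\beta,\zeta)$ with $p=\zeta+2$, and on $\mathcal S(m,A,\omega)$ with $p=k$, there is $a>0$, depending only on the class, such that

$$\Delta(x)\ge a\|x-x^*\|^p\quad\text{for all }x\in\mathcal X.\tag{1}$$

(b) An instance belongs to some $\mathcal S(m,A,\omega)$ if it lies in $\mathcal G(\alpha,\beta,\zeta)$ and $C\in\mathcal C^{\zeta+2}$. The same holds if $C$ is real analytic near $x^*$ and $x^*$ is the unique minimizer.

### 2.2 The Flattest-Minimum Policy

In period $t$, put $L=\ln(8t)$ and $\epsilon=1/(tL^2)$. For a *tilt* $v\in\mathbb R^d$, let $S(v)$ be the set of $\epsilon$-minimizers of $\hat C_t(x)-\langle v,x\rangle$ over $\mathcal X$, and let

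$$V(v)=|S(v)|+\epsilon^{d/2}.$$

FM takes three steps, with ties broken measurably.

1. Choose $\hat v$ to maximize $\ln V(v)-t\|v\|^2/32$.
2. Let $\tilde x$ minimize $\hat C_t(x)-\langle\hat v,x\rangle$ over $\mathcal X$.
3. Order the minimizer $x_t$ of $\hat C_t(x)+\|x-\tilde x\|^2/(2L)$ over $\mathcal X$.

The first maximum exists because $V$ is upper semicontinuous and $\epsilon^{d/2}\le V\le2$. Comparison with $v=0$ gives

$$t\|\hat v\|^2\le32\ln\bigl(V(\hat v)/\epsilon^{d/2}\bigr)=O(L).\tag{2}$$

By first-order optimality, $x_t$ minimizes $\hat C_t-\langle v^+,\cdot\rangle$, where $v^+=(\tilde x-x_t)/L$. Adding the optimality inequalities of $\tilde x$ and $x_t$ gives $\langle\hat v-v^+,\tilde x-x_t\rangle\ge0$. Hence

$$\|v^+\|\le\|\hat v\|,\qquad\|x_t-\tilde x\|\le L\|\hat v\|.\tag{3}$$

## 3. Upper Bound of the FM Policy

**Theorem 1.** Uniformly over $\mathcal S(m,A,\omega)$,

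$$\mathcal R^{\rm FM}(T)=\tfrac12\operatorname{tr}(H^\dagger\Sigma)\ln T+o(\ln T).$$

If $m_1\ge4$, which means $H=0$, then $\mathcal R^{\rm FM}(T)$ is bounded uniformly over the class and over $T$.

By Lemma 1(b), the theorem applies to every instance in $\mathcal G(\alpha,\beta,\zeta)$ with $C\in\mathcal C^{\zeta+2}$, for every $\zeta$. It also applies to every analytic instance with a unique interior minimizer. SAA behaves very differently.

**Proposition 1.** On every instance in $\mathcal S(m,A,\omega)$ with $k\ge4$ and $\Sigma\succ0$,

$$\mathcal R^{\rm SAA}(T)=\Theta\bigl(T^{(k-2)/(2k-2)}\bigr).$$

**Remark 1 (The constant).** For invertible $H$, the constant in Theorem 1 is the one given by the classical asymptotics of SAA (Shapiro et al. 2021). When $\Sigma\succ0$, the contribution of an eigendirection diverges as its eigenvalue tends to zero. At zero, it vanishes. This is consistent with the minimax lower bounds, because a very small positive eigenvalue requires a very large $A$.

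### 3.1 Main Idea of Regret Analysis: Volume Comparison

In the upper bound proofs we translate so that $x^*=0$. Define

$$v_0=\frac1t\sum_{i\le t}g(D_i),\qquad\hat\Delta(x)=\hat C_t(x)-\hat C_t(0)-\langle v_0,x\rangle.$$

The function $\hat\Delta(x)$ is an average of i.i.d. terms in $[0,2\|x\|]$ with mean $\Delta(x)$. Near the origin, it therefore has a small relative error down to heights below $1/t$. The damage to SAA comes from the linear term $v_0$, of size $t^{-1/2}$, which pushes the minimizer far along flat directions.

The tilt $v_0$ would undo this damage, and the volume of its near-optimal set is within a constant of the largest available. A tilt that leaves the minimizer displaced along a flat direction loses volume polynomially. Step 1 of FM therefore locates the flat coordinates. Step 3 re-optimizes the curved coordinates while barely moving the flat ones.

### 3.2 Application to Newsvendor Problems

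Consider $c(x,D)=h(x-D)^++b(D-x)^+$ with demand density $f$. Then $C''=(h+b)f$ and $\Sigma=hb$. Suppose that $f$ is smooth near $x^*$ and does not vanish there to infinite order.

- If $f(x^*)>0$, the regret of FM is asymptotic to $\frac{hb}{2(h+b)f(x^*)}\ln T$.
- If $f(x^*)=0$, the regret of FM is bounded.

For example, let $h=b=1$ and $f(x)=12(x-\frac12)^2$ on $[0,1]$. SAA has regret of order $T^{1/3}$, while FM has bounded regret. The theorem also covers multi-product costs, with no separability across products.

### 3.3 Proof of Theorem 1

Constants $K$, thresholds for $t$, and deterministic $o(1)$ terms depend only on the class. Use the coordinates of Definition 2, and let $r$ be the number of indices with $m_i=2$. Write $x=(u,y)\in\mathbb R^r\times\mathbb R^{d-r}$ and $\varrho(y)=\varrho(0,y)$, so that $\varrho(x)=\|u\|^2+\varrho(y)$. Definition 2 gives $H=\operatorname{diag}(H_0,0)$ with $(2/A)I\preceq H_0\preceq2AI$. Put

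$$\mu=\sum_i\frac1{m_i},\qquad\delta_s=\operatorname{diag}(s^{1/m_i}),\qquad\Delta_s(x)=\frac{\Delta(\delta_sx)}s.$$

Then $\varrho(\delta_sx)=s\varrho(x)$ and $\det\delta_s=s^\mu$.

For a convex function $\phi$, define

$$J_\phi(x,x')=\phi(x)+\phi(x')-2\phi\bigl(\tfrac{x+x'}2\bigr).$$

A compact convex set $S$ is *$\eta$-flat for $\phi$* if $J_\phi\le\eta$ on $S\times S$. Tilting $\phi$ does not change this property.

We use three lemmas. The second is the geometric core of the proof.

**Lemma 2 (Rescaling).** As $s\to0$, $\Delta_s$ converges in $\mathcal C^k$ on bounded sets, uniformly over the class, to a convex polynomial $P$. It satisfies $P(\delta_sx)=sP(x)$, $\varrho/A\le P\le A\varrho$, and $P(u,0)=\frac12u^\top H_0u$.

**Lemma 3 (Volume of flat sets).** For each $\theta\in(0,1)$, there are $K_\theta,s_\theta>0$ with the following property. Let $S\subset\mathcal X$ be $5\epsilon$-flat for $C$, let $x=(u,y)\in S$, and suppose that $\epsilon,\varrho(x)\le s_\theta$. Then

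$$|S|+\epsilon^{d/2}\le K\epsilon^\mu.$$

If also $\varrho(y)>\theta\varrho(x)$, then

$$|S|+\epsilon^{d/2}\le K_\theta\,\epsilon^\mu\bigl(\epsilon/\varrho(x)\bigr)^{1/4}.$$

**Lemma 4 (Concentration).** Assume only (1), with $p\ge2$, and let $U_t=\mathcal X\cap\mathcal N(0,t^{-1/(2p)})$. For large $t$, there is an event $\mathcal B_t$ of probability at least $1-K/t^2$ on which the following hold.

(a) If $\|v\|\le\|\hat v\|$ and $x\in S(v)$, then $x\in U_t$ and

$$\Delta(x)\le K\bigl(\|v\|+\|v_0\|+t^{-1/2}\bigr)^{p/(p-1)}.$$

(b) On $U_t$, we have $|\hat\Delta-\Delta|\le\Delta/L+\epsilon$.

(c) The set $S(\hat v)$ is $5\epsilon$-flat for $C$.

**Proof of Theorem 1.** Take $t$ large, and use Lemma 4 with $p=k$.

*Step 1: the tilt $v_0$ has a large volume.* Let $Q=\{\varrho\le\epsilon\}$. Its volume is a constant multiple of $\epsilon^\mu$, and it lies in $\mathcal N(0,\sqrt d\,\epsilon^{1/k})$. Define

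$$Y=\frac1{\epsilon|Q|}\int_Q\hat\Delta(x)\,dx,\qquad W=(1+Y)^d\exp\bigl(t\|v_0\|^2/32\bigr)\ge1.$$

The variable $Y$ has mean at most $A$. It is a sum of independent terms in $[0,2\sqrt d\,\epsilon^{1/k}L^2]\subset[0,1]$, so $\mathbb Ee^Y\le e^{2A}$. The vector Hoeffding inequality (EC.1) gives $\mathbb E\exp(5t\|v_0\|^2/16)\le K$. By Cauchy–Schwarz,

$$\mathbb EW^5\le K.\tag{4}$$

By Markov's inequality, $\hat\Delta\le2(1+Y)\epsilon$ on at least half of $Q$. Shrink that half toward $0$ by the factor $2(1+Y)$. The result lies in $S(v_0)=\{\hat\Delta\le\epsilon\}$, because $\hat\Delta$ is convex and vanishes at $0$. Thus $V(v_0)\ge\epsilon^\mu/(K(1+Y)^d)$. The definition of $\hat v$ now gives

$$V(\hat v)\ge\frac{\epsilon^\mu\exp(t\|\hat v\|^2/32)}{KW}.\tag{5}$$

*Step 2: the selected tilt locates the flat coordinates.* Work on $\mathcal B_t$, and write $\tilde x=(\tilde u,\tilde y)$. By Lemma 4, we may apply Lemma 3 to $S(\hat v)$ and $\tilde x$. Its first bound and (5) give $t\|\hat v\|^2\le32\ln(KW)$. Hence

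$$t\|\hat v\|^2+t\|v_0\|^2\le KW^4.\tag{6}$$

If $\varrho(\tilde y)>\theta\varrho(\tilde x)$, its second bound and (5) give $\varrho(\tilde x)\le K_\theta\epsilon W^4$, after enlarging $K_\theta$. So for each $\theta$, and for $t$ large depending on $\theta$,

$$\varrho(\tilde y)\le\theta\varrho(\tilde x)+K_\theta\epsilon W^4.\tag{7}$$

*Step 3: the curved coordinates.* Suppose that $x=(u,y)\in U_t$ minimizes $\hat C_t-\langle v,\cdot\rangle$. Comparison with $(0,y)\in U_t$ gives

$$\hat\Delta(u,y)\le\hat\Delta(0,y)+\|v-v_0\|\,\|u\|.$$

By Lemma 4(b), the left side is at least $\|u\|^2/(2A)-\epsilon$, and $\hat\Delta(0,y)\le2A\varrho(y)+\epsilon$. Therefore

$$\varrho(x)\le K\bigl(\varrho(y)+\epsilon+\|v-v_0\|^2\bigr).\tag{8}$$

Apply (8) to $\tilde x$, and use (7) with one fixed $\theta$ small enough to absorb the term $K\theta\varrho(\tilde x)$. With (6), this yields $t\varrho(\tilde x)\le KW^4$. Returning to (7) with arbitrary $\theta$, we find

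$$t\varrho(\tilde y)\le(K\theta+K_\theta L^{-2})W^4.$$

Thus $t\varrho(\tilde y)\le o(1)W^4$.

Write $x_t=(u_t,y_t)$. By (2) and (3), $\|x_t-\tilde x\|^4\le KL^6/t^2\le K\epsilon$. Since $m_i\ge4$ for $i>r$,

$$\varrho(y_t)\le K\bigl(\varrho(\tilde y)+\epsilon\bigr).\tag{9}$$

Applying (8) to $x_t$ with $v=v^+$, we conclude that

$$t\varrho(y_t)\le o(1)W^4,\qquad t\varrho(x_t)\le KW^4.\tag{10}$$

If $r=0$, then $\tilde x=\tilde y$. In that case (7) with $\theta=\frac12$ and (9) give $\varrho(x_t)\le K\epsilon W^4$. Since $\Delta\le1$, we obtain $\mathbb E\Delta(x_t)\le K/(tL^2)$. This is summable, which proves the second assertion.

*Step 4: the constant.* Let $r\ge1$, and define $\bar u$ by $(\bar u,0)=-H^\dagger v_0$. Fix $M$ and work on $\mathcal B_t\cap\{W\le M\}$, where error terms may also depend on $M$. On this event, $u_t$, $\tilde u$ and $\bar u$ are $O(t^{-1/2})$, and $t\varrho(y_t)=o(1)$. Lemma 2 with $s=1/t$ and Lemma 4(b) show that, for $u\in\{u_t,\bar u\}$,

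$$t\hat\Delta(u,y_t)=t\Delta(u,y_t)+o(1)=\tfrac t2u^\top H_0u+o(1).$$

For both values of $u$, we also have $t\|u-\tilde u\|^2/(2L)=o(1)$.

The order $x_t$ minimizes $\hat\Delta(x)+\langle v_0,x\rangle+\|x-\tilde x\|^2/(2L)$. Comparing it with $(\bar u,y_t)$ and completing the square gives

$$t(u_t-\bar u)^\top H_0(u_t-\bar u)\le o(1).$$

Consequently $t\Delta(x_t)=\frac t2v_0^\top H^\dagger v_0+o(1)$ on this event.

On $\mathcal B_t\cap\{W>M\}$, both $t\Delta(x_t)$ and $\frac t2v_0^\top H^\dagger v_0$ are at most $KW^4$, by (10) and (6). By (4), this event contributes at most $K/M$ in expectation. Off $\mathcal B_t$, both are at most $Kt$, which contributes $K/t$. Finally, $\mathbb E[tv_0v_0^\top]=\Sigma$. Letting $t\to\infty$ and then $M\to\infty$ gives

$$t\,\mathbb E\Delta(x_t)\to\tfrac12\operatorname{tr}(H^\dagger\Sigma),$$

uniformly over the class. Summing over $t$ completes the proof. ∎

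## 4. Lower Bound

The hard instances are linear-cost newsvendor problems with $\mathcal X=[0,1]$ and $c(x,D)=|x-D|$. A density is *$\zeta$-Hölder* if its derivative of order $q=\lceil\zeta\rceil-1$ is Hölder continuous with exponent $\zeta-q$.

**Theorem 2.** Let $\zeta>0$ and $\alpha\le1/54$. For every policy $\pi$, there is a fixed $\zeta$-Hölder demand density whose instance lies in $\mathcal G(\alpha,1/12,\zeta)$ and satisfies

$$\mathcal R^\pi(T)\ge\frac{T^\gamma}{K_\zeta\,\alpha}\quad\text{for every }T\ge\alpha^{-2\zeta-2}.$$

Here $K_\zeta$ depends only on $\zeta$. For $\zeta=0$, the same statement holds with an infinitely differentiable density and with $\ln(\alpha^2T)$ in place of $T^\gamma$.

Since $C''$ is twice the density, these instances barely miss the condition $C\in\mathcal C^{\zeta+2}$. For non-integer $\zeta$, they satisfy it with $O(\cdot)$ in place of $o(\cdot)$. For integer $\zeta$, the last derivative exists almost everywhere and is bounded, but need not be continuous. The case $\zeta=0$ shows that the order $\ln T$ in Theorem 1 cannot be improved on all fixed smooth instances.

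### 4.1 Main Idea and Hard Instances

Like the inverted hat of LYZZ, our densities move mass between two side bumps separated by a low floor. To remove the landmark that FM uses, we let the floor vanish on a Cantor set. Every point of this set is then an equally flat candidate for the optimum.

Fix smooth probability densities $\phi_-$ and $\phi_+$, supported in $(0,\frac14)$ and $(\frac34,1)$ respectively. Given a floor $0\le\psi\le\frac14$ on $[0,1]$, let $\Psi(x)=\int_0^x\psi$. For $z\in[\frac13,\frac23]$, define the density

$$f_z=\psi+\bigl(\tfrac12-\Psi(z)\bigr)\phi_-+\bigl(\tfrac12-\Psi(1)+\Psi(z)\bigr)\phi_+.$$

Both bump weights are at least $\frac14$. Hence

$$C_z'(x)=2\bigl(\Psi(x)-\Psi(z)\bigr)\ \text{ on }[\tfrac14,\tfrac34],\qquad\chi^2(f_z\|f_{z'})\le8\bigl(\Psi(z)-\Psi(z')\bigr)^2.\tag{11}$$

In particular, $z$ is an optimal order under $f_z$.

Let $Z$ be the middle-thirds Cantor set in $[\frac13,\frac23]$. Its intervals of level $j\ge0$ have length $\ell_j=3^{-j-1}$. Put $\kappa=(54\alpha)^{\zeta+1}\le1$. On each component $(a,b)$ of $(0,1)\setminus Z$, set

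$$\psi(x)=\frac\kappa4\left(\frac{(x-a)(b-x)}{b-a}\right)^\zeta,$$

and set $\psi=0$ elsewhere. For $\zeta=0$, take $\psi\equiv\kappa/4$ instead.

### 4.2 Proof of Theorem 2

*Smoothness.* Let $\zeta>0$. On a component $(a,a+\ell)$, the floor equals $\frac\kappa4\ell^\zeta\Phi((x-a)/\ell)$, where $\Phi(u)=(u(1-u))_+^\zeta$ is $\zeta$-Hölder on $\mathbb R$. This scaling does not increase the Hölder constant of the $q$-th derivative. The pieces live on disjoint intervals, and their $\mathcal C^q$ norms tend to zero with $\ell$. Their sum is therefore $\zeta$-Hölder, and so is $f_z$.

*Growth.* Let $I\subset[\frac14,\frac34]$ be an interval, and choose $j$ with $3\ell_j\le|I|<9\ell_j$. Level-$j$ intervals are at least $\ell_j$ apart. So $I$ contains an open interval of length $\ell_j$ that misses $Z$. The middle third of that interval has length at least $|I|/27$ and distance at least $|I|/27$ from $Z$.

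On $[\frac14,\frac34]$, we have $\psi\ge\frac\kappa4(\operatorname{dist}(\cdot,Z)/2)^\zeta$. Thus

$$2\int_I\psi\ge\kappa(|I|/54)^{\zeta+1}=(\alpha|I|)^{\zeta+1}.$$

By (11), every $f_z$ gives an instance in $\mathcal G(\alpha,1/12,\zeta)$. Integrating the growth condition and using convexity gives

$$\Delta_z(x)\ge\kappa\,\ell_j^{\zeta+2}/K_\zeta\quad\text{whenever }|x-z|\ge\ell_j/6.\tag{12}$$

*Indistinguishability.* Put $N_j=1/(4\kappa^2\ell_j^{2\zeta+2})$ and $N_{-1}=0$. A level-$j$ interval has $\psi$-mass at most $\kappa\ell_j^{\zeta+1}/4$. If $z$ and $z'$ lie in the same such interval, (11) bounds the Kullback–Leibler divergence between the laws of $t\le N_j$ samples by $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Since $N_0\ge\frac94$ and $N_j\ge9N_{j-1}$, the window $(N_{j-1},N_j]$ contains at least $N_j/3$ periods.

*Choice of the instance.* Start from $I_0=[\frac13,\frac23]$. Given the level-$j$ interval $I_j$, let $z'$ be its left endpoint. Under $f_{z'}$, consider the probability that $x_t$ is at least the midpoint of $I_j$, averaged over the $j$-th window. If this average is at least $\frac12$, let $I_{j+1}$ be the left child of $I_j$. Otherwise let it be the right child. Let $z$ be the common point of all the $I_j$.

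Under $f_z$, the average probability in window $j$ that $|x_t-z|\ge\ell_j/6$ is at least $\frac12-\frac14$. By (12), and after enlarging $K_\zeta$, the regret in this window is at least

$$\frac{N_j\,\kappa\,\ell_j^{\zeta+2}}{K_\zeta}=\frac{(4\kappa^2N_j)^\gamma}{4\kappa K_\zeta}\ge\frac{N_j^\gamma}{216\,K_\zeta\,\alpha}.$$

Here we used $\kappa^{2\gamma-1}=1/(54\alpha)$.

Let $T\ge\alpha^{-2\zeta-2}$, so that $T\ge N_0$. The last completed window has $N_j\ge9^{-\zeta-1}T$, which proves the claim for $\zeta>0$. For $\zeta=0$, sum over the completed windows, of which there are at least $\log_9(\alpha^2T)$. ∎

## 5. Extension and Discussion

### 5.1 Worst-Case Regret without Smoothness

**Theorem 3.** Let $T\ge2$. For $\zeta>0$,

$$\sup_{\mathcal G(\alpha,\beta,\zeta)}\mathcal R^{\rm FM}(T)\le KT^\gamma(\ln T)^{1-\gamma}.$$

Over instances with $\mathcal N(x^*,\beta)\subset\mathcal X$ on which $C$ is $\alpha$-strongly convex, the worst-case regret of FM is at most $K\ln T$. The constants depend on $\alpha,\beta,\zeta$ and $d$.

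**Proof.** By (3), Lemma 4(a) applies to $x_t$ with $v=v^+$. Using (2) and $\mathbb E\|v_0\|^2\le1/t$, we get $\mathbb E\Delta(x_t)\le K(L/t)^{1-\gamma}$. Summation proves the first claim.

Under local strong convexity, (1) holds with $p=2$, and $J_C(x,x')\ge\alpha\|x-x'\|^2/4$ on $U_t$ for large $t$. By Lemma 4(c), $S(\hat v)$ has diameter at most $\sqrt{20\epsilon/\alpha}$ on $\mathcal B_t$. Hence $V(\hat v)\le K\epsilon^{d/2}$, and (2) improves to $t\|\hat v\|^2\le K$. Lemma 4(a) now gives $\mathbb E\Delta(x_t)\le K/t$. ∎

Thus FM keeps the minimax order in $T$ that LYZZ established under local strong convexity.

### 5.2 The Logarithmic Price Is Necessary

Use the family $f_z$ of Section 4.1 with the floor $\psi(x)=\frac14|x-\frac12|^\zeta$, where $\zeta>0$. When $\zeta$ is an even integer, $f_{1/2}$ is infinitely differentiable, and FM has bounded regret on it by Theorem 1.

**Theorem 4.** Suppose that a policy $\pi$ has regret $O(T^{\gamma'})$ under $f_{1/2}$ for some $\gamma'<\gamma$. Then

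$$\sup_{\mathcal G(1/8,\,1/12,\,\zeta)}\mathcal R^\pi(T)=\Omega\bigl(T^\gamma(\ln T)^{1-\gamma}\bigr).$$

**Proof.** Any interval $I$ has an end quarter at distance at least $|I|/4$ from $\frac12$. So $2\int_I\psi\ge(|I|/8)^{\zeta+1}$, and every $f_z$ lies in the stated class.

For large $T$, put

$$\lambda=(\gamma-\gamma')\ln T,\qquad\ell=(\lambda/T)^{1/(2\zeta+2)},\qquad z=\tfrac12+\ell.$$

Let $p_0$ and $p_1$ be the averages over $t\le T$ of $\mathbb P(x_t\ge\frac12+\frac\ell2)$ under $f_{1/2}$ and $f_z$, respectively. Since $T\ell^{\zeta+2}=T^\gamma\lambda^{1-\gamma}$, the growth condition bounds the two regrets below by

$$p_0T^\gamma\lambda^{1-\gamma}/K\qquad\text{and}\qquad(1-p_1)T^\gamma\lambda^{1-\gamma}/K.$$

The hypothesis therefore gives $p_0=O(e^{-\lambda})$. By (11), $\chi^2(f_z\|f_{1/2})\le\lambda/(2T)$. Cauchy–Schwarz yields

$$p_1^2\le p_0\Bigl(1+\frac\lambda{2T}\Bigr)^T=O(e^{-\lambda/2}).$$

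Thus $p_1\to0$, and the regret under $f_z$ has the claimed order. ∎

## 6. Conclusion

Under local gradient growth, the polynomial regret of SAA can be reduced to logarithmic regret when the expected cost is of class $\mathcal C^{\zeta+2}$, and only the curved directions enter the leading constant. No policy achieves this reduction on all costs that are merely Hölder of the same order. For even $\zeta$, the worst-case price of the reduction is exactly the factor $(\ln T)^{1-\gamma}$.

Several questions remain. Our lower-order terms come from compactness and are not explicit in $d$ or $A$. We do not give an efficient implementation of FM in high dimension. Finally, Theorem 2 shows that the order $\ln T$ is unavoidable, but we do not claim that the constant in Theorem 1 is the best possible at degenerate optima.

---

# E-Companion

## A. Standard Tools

**Vector Hoeffding inequality** (Pinelis 1994). The average $v_0$ of $t$ independent centered vectors of norm at most $1$ satisfies

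$$\mathbb P(\|v_0\|\ge\lambda)\le2e^{-t\lambda^2/2}.\tag{EC.1}$$

**Bernstein's inequality.** Let $\bar X$ be the average of $t$ i.i.d. copies of $X\in[0,B]$. With probability at least $1-2e^{-\Lambda}$,

$$|\bar X-\mathbb EX|\le\sqrt{2B\Lambda\,\mathbb EX/t}+B\Lambda/t.$$

**John's theorem.** Every convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilation about its center contains the body.

## B. Omitted Proofs in Sections 2 and 3

### B.1 Proof of Lemma 2

For a multi-index $\nu$, put $w(\nu)=\sum_i\nu_i/m_i$, so that $w(\nu)\ge|\nu|/k$. Taylor's theorem gives

$$\Delta(x)=\sum_{|\nu|\le k}a_\nu x^\nu+G(x),\qquad|\partial^\nu G(x)|\le K\omega(\|x\|)\|x\|^{k-|\nu|}\quad(|\nu|\le k).$$

For $s\le1$, we have $\|\delta_sx\|\le s^{1/k}\|x\|$. Hence $G_s(x)=G(\delta_sx)/s$ satisfies

$$|\partial^\nu G_s(x)|\le K\omega(s^{1/k}\|x\|)\,\|x\|^{k-|\nu|}.$$

So $G_s\to0$ in $\mathcal C^k$ on bounded sets.

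Since $0\le\Delta_s\le A\varrho$, the polynomials $\sum_\nu a_\nu s^{w(\nu)-1}x^\nu$ stay bounded on the unit ball as $s\to0$. Their coefficients are therefore bounded, which forces $a_\nu=0$ whenever $w(\nu)<1$. It follows that

$$\Delta_s\to P=\sum_{w(\nu)=1}a_\nu x^\nu,$$

at a rate controlled by $m$, $A$ and $\omega$. Convexity and the bounds by $\varrho$ pass to the limit. The other two properties follow from the formula for $P$. ∎

The convergence used only the upper bound $\Delta\le A\varrho$. We use this fact in the next proof.

### B.2 Proof of Lemma 1

(a) Consider an instance in $\mathcal G(\alpha,\beta,\zeta)$, and let $0<\|x\|\le\beta/2$. On $\mathcal N(x,\|x\|/2)$, the gradient has norm at least $2\sigma$, where $\sigma=\frac12(\alpha\|x\|/2)^{\zeta+1}$. A minimizer of $C+\sigma\|\cdot-x\|$ on this ball must lie on its boundary, since at an interior minimizer $\|\nabla C\|\le\sigma$. Thus $\Delta(x)\ge\sigma\|x\|/2$, which is (1) near $0$.

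For $\mathcal S(m,A,\omega)$, inequality (1) holds near $0$ because $\varrho(x)\ge d^{-k/2}\|x\|^k$. In both cases, $\Delta$ is nondecreasing along rays and $\|x\|\le1$ on $\mathcal X$. So (1) extends to $\mathcal X$ with a smaller $a$.

(b) We first claim that each $v\ne0$ has an *order* $n(v)$: the ratio $\Delta(\tau v)/\tau^{n(v)}$ has a positive limit as $\tau\to0$.

In the first case, suppose that all derivatives along $v$ up to order $\lfloor\zeta+2\rfloor$ vanish. Then $\Delta(\tau v)=o(|\tau|^{\zeta+2})$, contradicting (1). So $n(v)\le\lfloor\zeta+2\rfloor$. In the analytic case, the vanishing of all derivatives would contradict uniqueness of the minimizer. Orders are even because $\Delta\ge0$.

By convexity, each set $\{v:\Delta(\tau v)=O(|\tau|^j)\}$ is a linear subspace. These subspaces decrease to $\{0\}$ as $j$ grows. Choose an orthonormal basis $e_1,\dots,e_d$ adapted to them, with orders $m_1\le\dots\le m_d$. Then $n(v)=\min\{m_i:v_i\ne0\}$. For $x$ near $0$ and some $A$,

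$$\Delta(x)\le\frac1d\sum_i\Delta(d\,x_ie_i)\le A\varrho(x).$$

By Section B.1, $\Delta_s$ converges to a nonnegative convex polynomial $P$ with $P(\delta_sx)=sP(x)$.

The zero set of $P$ is convex and contains $0$. It is a subspace, because a polynomial that vanishes on a segment vanishes on the whole line. It is also invariant under the symmetric matrix $\delta_{1/2}$. If it were nontrivial, it would contain an eigenvector $v$ of $\delta_{1/2}$. Such a vector is supported on coordinates with a common order $n$, so

$$P(v)=\lim_{s\to0}\Delta(s^{1/n}v)/s>0,$$

a contradiction.

Hence $P$ is positive on the compact set $\{\varrho=1\}$. Writing $\Delta(x)=s\Delta_s(\delta_s^{-1}x)$ with $s=\varrho(x)$ gives $\Delta\ge\varrho/A$ near $0$, for large $A$. Condition 1 of Definition 2 holds for large $A$ and a suitable $\omega$, by continuity of $\nabla^{m_d}C$. ∎

### B.3 Proof of Lemma 3

Let $\mathcal P$ be the set of convex polynomials with $P(\delta_sx)=sP(x)$ and $\varrho/A\le P\le A\varrho$. It is a compact subset of a finite-dimensional space.

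**Claim.** Let $\Gamma\subset\mathbb R^d$ be compact, and let $2\le n_1,\dots,n_d\le k$. Suppose that for every $(P,z)\in\mathcal P\times\Gamma$ and every $j$, there is a $j$-dimensional subspace $E_j$ such that

$$\text{each unit }v\in E_j\text{ has }\partial_v^iP(z)\ne0\text{ for some }2\le i\le n_j.\tag{EC.2}$$

Then there are $s_0,\eta_0\in(0,1]$ and $K$, uniform over the class, with the following property. If $s\le s_0$, $\eta\le\eta_0$, and $S$ is $\eta$-flat for $\Delta_s$ and meets $\Gamma$, then $|S|\le K\eta^{\sum_j1/n_j}$.

*Proof of the claim.* Fix $(P,z)$. By continuity and compactness of the unit spheres, there is $\sigma\in(0,\frac12)$ with the following property. Whenever $\phi$ is within $\sigma$ of $P$ in $\mathcal C^k(\mathcal N(z,1))$, each unit $v\in E_j$ has an $i\in[2,n_j]$ such that $|\partial_v^i\phi|\ge\sigma$ throughout $\mathcal N(z,2\sigma)$.

Let $\phi$ be such a convex function. Let $S$ be $\eta$-flat for $\phi$ and meet $\mathcal N(z,\sigma)$, and put $S'=S\cap\mathcal N(z,2\sigma)$.

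Take a segment of $S'$ in a direction $v\in E_j$, and divide it into $i$ steps of length $\tau$. By the mean value theorem, the $i$-th finite difference of $\phi$ along it has absolute value at least $\sigma\tau^i$. Each second difference lies in $[0,\eta]$, so this absolute value is at most $2^{i-2}\eta$. Hence the segment has length at most $K\eta^{1/n_j}$.

Taking $j=d$ shows that $S'$ has diameter less than $\sigma$ for small $\eta$. By convexity, $S=S'$.

We may assume that $|S|>0$. Let $a_1\le\dots\le a_d$ be the semi-axes of its John ellipsoid. The span of axes $j,\dots,d$ meets $E_j$ nontrivially, so $S$ contains a segment parallel to $E_j$ of length at least $2a_j$. Thus $a_j\le K\eta^{1/n_j}$, which gives the volume bound.

Finally, cover $\mathcal P\times\Gamma$ by finitely many of these neighborhoods, each with $\sigma$ halved. The uniform convergence in Lemma 2 completes the proof of the claim.

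**First bound.** Take $\Gamma=\{\varrho\le1\}$, $n_j=m_j$ and $E_j=\operatorname{span}(e_1,\dots,e_j)$. Each monomial of $P$ has $w(\nu)=1$, and so $\sum_{i\le j}\nu_i\le m_j$. For a unit $v\in E_j$, the polynomial $\tau\mapsto P(z+\tau v)$ therefore has degree at most $m_j$. It is not affine, since $P\ge\varrho/A$. Thus (EC.2) holds.

For $S$ and $x$ as in the lemma, put $s=\max\{\varrho(x),5\epsilon/\eta_0\}$. This is at most $s_0$ when $s_\theta$ is small. The set $\delta_s^{-1}S$ meets $\Gamma$ and is $(5\epsilon/s)$-flat for $\Delta_s$. Hence

$$|S|\le Ks^\mu(5\epsilon/s)^\mu\le K\epsilon^\mu.$$

Also $\epsilon^{d/2}\le\epsilon^\mu$, because $\mu\le d/2$.

**Second bound.** Here $r<d$. We show that $\nabla^2P(u,y)$ has rank at least $r+1$ whenever $y\ne0$.

Sort the monomials of $P$ by their degree in $u$:

$$P(u,y)=P(u,0)+\sum_{i\le r}u_iR_i(y)+P_0(y).$$

The first term is a positive definite quadratic form. Each monomial of $R_i$ has weight $\frac12$, and hence degree at least two. Convexity in $y$ requires $\sum_iu_i\nabla^2R_i(y)+\nabla^2P_0(y)\succeq0$ for all $u\in\mathbb R^r$. This forces $\nabla^2R_i\equiv0$, so $R_i=0$.

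Weighted homogeneity gives Euler's identities

$$P_0=\sum_{j>r}\frac{y_j}{m_j}\partial_jP_0,\qquad\Bigl(1-\frac1{m_i}\Bigr)\partial_iP_0=\sum_{j>r}\frac{y_j}{m_j}\partial_j\partial_iP_0.$$

If $\nabla^2P_0(y)=0$, these imply $P_0(y)=0$, and hence $y=0$. This proves the rank bound.

Now take $\Gamma=\{(u,y):\varrho(u,y)=1,\ \varrho(y)\ge\theta\}$. Keep $n_j$ and $E_j$ as before for $j\ne r+1$. Set $n_{r+1}=2$, and let $E_{r+1}$ be a subspace on which the Hessian is positive definite. Then (EC.2) holds, and

$$\sum_j\frac1{n_j}=\mu+\frac12-\frac1{m_{r+1}}\ge\mu+\frac14.$$

Let $\eta_0$ be the constant of the claim for this $\Gamma$. If $\varrho(x)\ge5\epsilon/\eta_0$, rescaling with $s=\varrho(x)$ gives

$$|S|\le K_\theta s^\mu(5\epsilon/s)^{\mu+1/4}\le K_\theta\epsilon^\mu(\epsilon/\varrho(x))^{1/4}.$$

Otherwise, the same inequality follows from the first bound. Finally, $d/2\ge\mu+\frac14$ and we may take $s_\theta\le1$, so $\epsilon^{d/2}$ obeys this bound too. ∎

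### B.4 Proof of Lemma 4

The quantity $\hat\Delta(x)$ averages i.i.d. terms in $[0,2\|x\|]$, and $J_{\hat C_t}(x,x')$ averages i.i.d. terms in $[0,\|x-x'\|]$. All these terms are $2$-Lipschitz in each argument.

Take a $t^{-2}$-net of $\mathcal X$ with at most $(3t^2)^d$ points. Apply Bernstein's inequality with $\Lambda=KL$ at every net point and every pair of net points, and use

$$\sqrt{2B\Lambda\,\mathbb EX/t}\le\mathbb EX/L+BL\Lambda/t.$$

Together with (EC.1), this gives an event $\mathcal B_t$ of probability at least $1-K/t^2$. On it, $\|v_0\|\le2\sqrt{L/t}$ and, for all $x,x'\in\mathcal X$,

$$|\hat\Delta(x)-\Delta(x)|\le\frac{\Delta(x)}L+\frac{KL^2\|x\|}t+\frac K{t^2},\tag{EC.3}$$

$$J_C(x,x')\le2J_{\hat C_t}(x,x')+\frac{KL^2\|x-x'\|}t+\frac K{t^2}.\tag{EC.4}$$

(a) Put $\tau=\|v\|+\|v_0\|+t^{-1/2}$. By (2), $\tau\le K\sqrt{L/t}$. For $x\in S(v)$, comparison with $0$ gives $\hat\Delta(x)\le\epsilon+\tau\|x\|$. Since $L\ge2$, (EC.3) yields $\Delta(x)\le K\tau^2+K\tau\|x\|$. Combining this with (1) gives

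$$\Delta(x)\le K\tau^{p/(p-1)},\qquad\|x\|\le K\tau^{1/(p-1)}=o(t^{-1/(2p)}).$$

(b) On $U_t$, the last two terms of (EC.3) sum to $o(\epsilon)$.

(c) For $x,x'\in S(\hat v)$, we have $J_{\hat C_t}(x,x')\le2\epsilon$. By (a), both points lie in $U_t$, where the last two terms of (EC.4) sum to $o(\epsilon)$. ∎

### B.5 Proof of Proposition 1

Let $\hat x$ be an SAA solution. Lemma 4(a) with $v=0$ gives $\mathbb E\Delta(\hat x)\le Kt^{-k/(2k-2)}$.

For the reverse bound, put $\ell=t^{-1/(2k-2)}$. Then $\ell^k=\ell/\sqrt t$, and $\ell e_d\in U_t$ for large $t$. Since $\Sigma\succ0$, the central limit theorem shows that the probability of

$$\mathcal B_t\cap\bigl\{\langle v_0,e_d\rangle\le-3A/\sqrt t,\ \ \|v_0\|\le4A/\sqrt t\bigr\}$$

has a positive limit. On this event, the optimality of $\hat x$ and Lemma 4(b) give

$$-\frac{4A\|\hat x\|}{\sqrt t}\le\hat\Delta(\hat x)+\langle v_0,\hat x\rangle\le\hat\Delta(\ell e_d)+\ell\langle v_0,e_d\rangle\le\tfrac32A\ell^k+\epsilon-3A\ell^k\le-A\ell^k.$$

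Hence $\|\hat x\|\ge\ell/4$, and (1) gives $\Delta(\hat x)\ge a(\ell/4)^k$. Thus $\mathbb E\Delta(\hat x)=\Theta(t^{-k/(2k-2)})$, and summation over $t$ completes the proof. ∎
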